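# Training Random Feature Models with Learnable Activations Is Hard at Every Polynomial Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random feature model with a learnable activation function (RFLAF) freezes a Gaussian first layer and trains one shared activation together with the output weights. Ma, Yang and Yang proved that empirical risk minimization learns this model with polynomially many samples, features and basis functions. We show that the running time cannot also be made polynomial, unless Clique has a randomized fixed-parameter algorithm. This holds for noiseless labels and inputs with $1\le\|x\|\le1+o(1)$, and the learner may use any basis, any polynomial width and any polynomial norm bound. Even a learner with $(\log d)^{1/60}$ activations and time $d^{(\log d)^{1/60}}$ in dimension $d$ would decide satisfiability of general Boolean formulas on $m$ variables in time $2^{O(m^{0.998})}$. Neither threshold can be raised beyond a power of $\log d$: with $O(\log^2 d)$ activations, polynomial time suffices, and with one activation, time $d^{O(\log^3d)}$ suffices. For exactly normalized inputs, one activation and polynomial time suffice.

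## 1 INTRODUCTION

Random feature (RF) models replace a trained hidden layer by a sampled one (Rahimi and Recht, 2008). What remains is a convex problem, and this is their main attraction.

To make these models more adaptive, Ma et al. (2024) introduced RFLAF,
$$\hat f(x)=\frac1M\sum_{m=1}^M\sum_{i=1}^N a_iB_i(w_m^\top x)\,v_m ,$$
where the $w_m$ are frozen Gaussian vectors, the $B_i$ are fixed basis functions, and $a,v$ are trained. Their Theorem 5.1 shows that the empirical risk minimizer has excess risk $\epsilon$ when $M$, $N$ and the sample size are polynomial in $d/\epsilon$. Ma et al. (2025) sharpened these bounds. Both guarantees concern the global minimizer of a bilinear problem, and neither bounds the time needed to find it.

One might expect this gap to be easy to close. Only one scalar function separates the problem from a convex one, and extra width often makes training easier. In this paper we show that no polynomial amount of extra width is enough. Our contributions are the following.

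- We show that a model with shared activations is confined to low-rank matrices, whose columns are indexed by the norm of the input. Conversely, the target class can encode a rich family of such matrices (Section 3).
- We reduce weighted formula satisfiability to training RFLAF on noiseless data. The reduction covers arbitrary activations, and widths and norms up to $d^{(\log d)^{1/60}}$ (Section 4).
- We construct fixed activations for which convex training succeeds. They show that the lower bound is optimal up to the power of $\log d$, and that it fails on the unit sphere (Section 5).

Section 2 sets up the problem. All proofs are in the appendices.

### 1.1 Related Work

**Random Feature Models.** Yehudai and Shamir (2019) and Ghorbani et al. (2021) showed that polynomially many random features have limited approximation power in high dimension. Proposition 3.1 is in the spirit of the low-degree polynomial barrier in the latter work. Our targets, however, are well approximated by a small RFLAF, and the difficulty lies in finding it. Adlam et al. (2019) showed that a mixture of activations can outperform the best single one. We know of no earlier computational lower bound for RFLAF.

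**Hardness of Training.** Pitt and Valiant (1988) showed that the required form of a hypothesis can make an easy class hard to learn, and our result is of this kind. Hardness results for training networks, such as Blum and Rivest (1992) and Goel et al. (2021), rely on trainable hidden weights. Here those weights are random and frozen.

**Low-rank Problems.** Ma et al. (2024) identify their objective as matrix sensing. Low-rank problems remain hard with slack in the rank, for bounded or positive semidefinite completions (Hardt et al., 2014; Chawin and Haviv, 2025) and over finite fields (Guruswami et al., 2026). These results do not apply directly. A reduction to RFLAF cannot choose its measurement matrices, and we have only polylogarithmically many columns to work with. We use the gap amplification of Marx (2013), together with sign-pattern counting in the style of Alon et al. (1985).

## 2 PRELIMINARIES

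### 2.1 Target Functions and Models

For $w\sim\mathcal N(0,I_d)$, write $f_{\sigma,v}(x)=\mathbb E[\sigma(w^\top x)v(w)]$. We use the target class of Ma et al. (2024) with its constants fixed:
$$\mathcal F=\{f_{\sigma,v}:\ \operatorname{supp}\sigma\subseteq[-2,2],\ \|\sigma\|_{\rm Lip}\le1,\ \|v\|_{\rm Lip}\le1,\ |v(0)|\le1\}.$$
For functions of $w$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to the Gaussian measure. In $\mathcal F$ we have $|\sigma|\le2$ and $\|v\|_2\le2\sqrt d$.

Let $w_1,w_2,\dots$ be independent copies of $w$. A *model with $q$ activations and size $T$* is a function
$$\hat f(x)=\sum_{j=1}^q\sum_{m=1}^Mv_{jm}\tau_j(w_m^\top x),\qquad M\le T,\quad \sum_{j,m}|v_{jm}|\le T,$$
where the $\tau_j:\mathbb R\to[-1,1]$ are arbitrary measurable functions. After rescaling, RFLAF is the case $q=1$, whatever its basis. Replacing $av^\top$ by a matrix of rank $q$ gives $q$ activations. Resampling and reweighting features from a Gaussian pool, as in Ma et al. (2025), is also covered.

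### 2.2 Learners

**Definition 2.1.** A *$(T,q)$-learner on $\mathcal X$ with accuracy $\epsilon$* is a randomized algorithm that receives the features and independent examples $(x,f(x))$, and runs in time $T$. For every $f\in\mathcal F$ and every input distribution on $\mathcal X$, with probability at least $2/3$ it outputs a model with $q$ activations and size $T$ such that $\mathbb E_x|\hat f(x)-f(x)|\le\epsilon$.

Real inputs are supplied to accuracy $2^{-T}$. An activation is output as a circuit that reads at most $T$ binary digits of its argument. The usual bases can be put in this form with negligible error.

The constraint set in Theorem 5.1 of Ma et al. (2024) consists of models of size $\mathrm{poly}(d/\epsilon)$, and the proof there is by uniform convergence. Take the absolute loss. A polynomial-time algorithm that minimizes their empirical risk to within $\epsilon$ would therefore be a $(\mathrm{poly}(d/\epsilon),1)$-learner with accuracy $O(\epsilon)$. Our lower bounds also apply to the squared loss, since mean squared error $\epsilon^2$ implies accuracy $\epsilon$.

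## 3 LOW-RANK STRUCTURE OF MODELS WITH SHARED ACTIVATIONS

In Sections 3 and 4, $n$ is a large integer, which will be the size of a formula, and $\kappa$ is an integer with $1\le\kappa\le(\log n)^{1/50}$. Asymptotic notation is uniform in $\kappa$. Set
$$d=n^{50},\quad U=n^4,\quad D=d-U-1,\quad \eta=n^{-1/\kappa},\quad \Delta=e^{-\sqrt{\log d}},$$
$$J_0=300\kappa^2,\quad J=\kappa J_0^2,\quad k=4J^2,\quad N=(\kappa+1)k=O(\kappa^{11}).$$
The bound on $\kappa$ ensures that
$$\exp\big(O(N^2\sqrt{\log n})\big)=n^{o(1)}.\tag{1}$$

All inputs will lie in the thin shell $\mathcal X_d=\{x:1\le\|x\|\le1+\Delta\}$. For $i\in[k]$, define $r_i>0$ by $r_i^{-2}=1-\Delta i/(2k)$. For $\zeta\in\mathbb R^U$ with $\|\zeta\|_1\le\eta$, let
$$x_i(\zeta)=r_i\Big(\eta,\ \zeta,\ \sqrt{1-\eta^2-\|\zeta\|^2}\;\omega\Big)\in\mathcal X_d ,$$
where $\omega$ is uniform on the unit sphere of $\mathbb R^D$.

The first result says that, after averaging over $\omega$, the restrictions of a model to these $k$ radii essentially span only $J$ dimensions.

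**Proposition 3.1.** *With probability $1-o(1)$ over the features, the following holds for every model $\hat f$ with $\kappa$ activations and size $d^\kappa$. There are numbers $G_{i\mu}$ and polynomials $P_1,\dots,P_J$ of degree at most $2J_0$ such that*
$$\Big|\mathbb E_\omega\hat f(x_i(\zeta))-\sum_{\mu=1}^JG_{i\mu}P_\mu(\zeta)\Big|\le\frac1d\qquad\text{for all } i\in[k],\ \|\zeta\|_1\le\eta .$$

The second result realizes matrices of rank at most $\kappa+1$ exactly in the target class.

**Proposition 3.2.** *Let $Z=\sum_{j=0}^\kappa a_ju_j^\top$ with $a_j\in\{0,1\}^U$ and $u_j\in[0,n]^k$, and let $Z_i$ be its $i$-th column. There is $f\in\mathcal F$ such that*
$$f(x_i(\zeta))=n^{-32}\,\zeta^\top Z_i\qquad\text{for all } i,\zeta,\omega .$$
*Its activation is a combination of $N$ linear B-splines that depend only on $n$ and $\kappa$.*

Both propositions are proved in Appendix B. In the construction, the activation stores the vectors $u_j$ and the output weights store the vectors $a_j$. Learning the activation thus involves finding the row space of $Z$.

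## 4 LOWER BOUNDS ON THE TIME OF TRAINING

A monotone formula is a binary tree of AND and OR gates whose leaves are labeled by variables. Let $\Psi$ be such a formula with at most $n$ leaves and variables in $[n]$. Call $(\Psi,\kappa)$ a *yes-instance* if $\Psi$ can be satisfied by setting at most $\kappa$ variables to true, and a *no-instance* otherwise. This problem contains $\kappa$-Clique, through the formula
$$\bigwedge_{1\le i<j\le\kappa}\ \bigvee_{(u,u')\text{ adjacent}}(X_{i,u}\wedge X_{j,u'}).$$

We first turn the formula into a low-rank problem with a large gap in the rank.

**Proposition 4.1.** *From $(\Psi,\kappa)$ one can compute, in randomized time $n^{O(1)}$, a vector $\beta\in\{0,1\}^U$ and matrices $A_1,\dots,A_k\in\mathbb Z^{U\times U}$, whose rows have $\ell_1$ norm at most $2n$, with the following properties.*

1. *For a yes-instance, some $Z$ of the form in Proposition 3.2 satisfies $A_iZ_i=\beta$ for all $i$.*
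2. *For a no-instance, with probability $1-o(1)$, no $Z\in\mathbb R^{U\times k}$ of rank at most $J$ satisfies $\|A_iZ_i-\beta\|_\infty\le n^{-5}$ for all $i$.*

Each linear equation can be imposed on a model by placing data along a short segment in $\zeta$. This gives the main theorem, which uses no complexity assumption.

**Theorem 4.2.** *From $(\Psi,\kappa)$ one can construct, in randomized time $n^{O(1)}$, an efficient sampler for a distribution $\mathtt P$ on $\mathcal X_d\times[-1,1]$ with the following properties.*

1. *For a yes-instance, $y=f(x)$ almost surely for some $f\in\mathcal F$.*
2. *For a no-instance, with probability $1-o(1)$ over the construction and the features, every model with $\kappa$ activations and size $d^\kappa$ has $\mathbb E_{\mathtt P}|\hat f(x)-y|>3/d$.*

**Corollary 4.3.** *Suppose that one algorithm is a $(d^\Gamma,\Gamma)$-learner on $\mathcal X_d$ with accuracy $1/d$ for all large $d$.*

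1. *If $\Gamma$ is constant, then the problem above, and in particular $\kappa$-Clique, has a bounded-error randomized algorithm with running time $g(\kappa)n^{O(1)}$, for a computable function $g$ and all $\kappa$.*
2. *If $\Gamma=(\log d)^{1/60}$, then satisfiability of polynomial-size Boolean formulas of arbitrary depth on $m$ variables has a bounded-error randomized algorithm with running time $2^{O(m^{0.998})}$.*

The proofs are in Appendix C. By the first part, the guarantee of Ma et al. (2024) cannot be attained by a polynomial-time algorithm that outputs an RFLAF of polynomial size, under the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$. The hard targets use only $O(\kappa^{11})$ basis functions, which may be revealed to the learner.

Neither part relies on the Exponential Time Hypothesis for 3-SAT. Ye (2026) reports that this hypothesis has been refuted, by an algorithm that does not yield time $g(\kappa)n^{o(\kappa)}$ for Clique.

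## 5 UPPER BOUNDS WITH FIXED ACTIVATIONS

The lower bound limits the size and the number of activations, and it lets the norm of the input vary. We now show that each of these conditions is needed.

**Theorem 5.1.** *Let $d\ge2$, $0<\epsilon\le1/2$ and $\ell=\log(d/\epsilon)$. There are $(T,q)$-learners with accuracy $\epsilon$ in the following cases.*

| | Inputs | Activations $q$ | Time and size $T$ |
|---|---|---|---|
| (a) | $\Vert x\Vert=1$ | $1$ | $(d/\epsilon)^{O(1)}$ |
| (b) | $\Vert x\Vert\le2$ | $O(\ell^2)$ | $(d/\epsilon)^{O(1)}$ |
| (c) | $1\le\Vert x\Vert\le2$ | $1$ | $d^{O(\ell^3)}$ |

*In each case the activations depend only on $d$ and $\epsilon$, and training is convex. For arbitrary labels and any convex 1-Lipschitz loss with efficiently computable subgradients, the same method achieves excess risk $\epsilon$ relative to $\mathcal F$.*

The proof is in Appendix D. Part (a) uses a single radial basis function and follows quickly from the kernel expansion of Ma et al. (2024). Part (b) shows that $\mathcal F$ itself is easy to learn, so the hardness comes from sharing the activation. Part (c) shows that one activation is enough once the width is quasi-polynomial.

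## 6 CONCLUSION

The polynomial statistical guarantee for RFLAF has no polynomial-time counterpart unless Clique is fixed-parameter tractable with randomization. On a shell, it does have a quasi-polynomial one. The powers of $\log d$ in our upper and lower bounds do not match. The lower bound uses a worst-case input distribution, accuracy $1/d$, and output weights of at most quasi-polynomial size. Closing the gap and treating specific input distributions remain open.

## A TECHNICAL TOOLS

**Lemma A.1 (Warren, 1968).** *If $m\ge t$, then $m$ real polynomials of degree at most $s$ in $t$ variables attain at most $(4esm/t)^t$ sign patterns in $\{-,+\}^m$.*

We also use the following classical facts.

**(F1)** Let $X$ be standard normal, or $\sqrt D$ times a coordinate of a uniform unit vector in $\mathbb R^D$. Then $\mathbb P(|X|>t)\le2e^{-t^2/2}$. For $w\sim\mathcal N(0,I_D)$ and $0<t\le1$, we have $\mathbb P(|\|w\|^2/D-1|>t)\le2e^{-Dt^2/8}$.

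**(F2)** For a unit vector $\theta$ and a multi-index $\alpha$, the monic Hermite polynomials satisfy $\mathbb E[\mathrm{He}_\alpha(w)\mid w^\top\theta=t]=\theta^\alpha\mathrm{He}_{|\alpha|}(t)$.

**(F3)** Consider the confluent Vandermonde matrix $(l^j\alpha_i^l)$, with rows indexed by $i\in[k]$ and $0\le j<p$, and columns by $l\in[pk]$. Its determinant is
$$\pm\prod_{i,j}j!\,\alpha_i^{j+1}\prod_{i<i'}(\alpha_i-\alpha_{i'})^{p^2}.$$

**(F4)** Let a function be holomorphic and bounded by 1 in the right half-plane. Its degree-$K$ Chebyshev interpolant on $[\mu,2\mu]$, for $\mu>0$, has uniform error at most $5^{-K}$. The Lebesgue constant is $O(\log K)$ (Trefethen, 2013, Theorems 8.2 and 15.2).

**(F5)** The Laguerre polynomials $L_j(t)=\sum_i\binom ji(-t)^i/i!$ satisfy $|L_j(t)|\le e^{t/2}$ for $t\ge0$. For $0\le\rho<1$, we have $(1-\rho)\sum_j\rho^jL_j(t)=e^{-t\rho/(1-\rho)}$.

## B DEFERRED PROOFS IN SECTION 3

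Write $w=(w^0,w',w'')\in\mathbb R\times\mathbb R^U\times\mathbb R^D$ and $\Lambda=\log d$.

### B.1 Proof of Proposition 3.1

**Step 1. The law of a pre-activation.** By (F1) and a union bound, with probability $1-o(1)$ all $m\le d^\kappa$ satisfy
$$\|(w_m^0,w_m')\|_\infty\le\Lambda,\qquad \big|\|w_m''\|^2/D-1\big|\le\eta .$$
Fix such features and let $X=\sqrt D\,\omega_1$. Then $w_m^\top x_i(\zeta)$ has the law of $r_i(b_m+\sqrt{1+s_m}\,X)$, where
$$b_m=\eta w_m^0+\zeta^\top w_m',\qquad s_m=(1-\eta^2-\|\zeta\|^2)\|w_m''\|^2/D-1 .$$
Both are polynomials in $\zeta$ of degree at most two, and neither depends on $i$. Both are at most $2\eta\Lambda$ in absolute value.

**Step 2. Expanding the density.** For $|t|\le\Lambda$ and small $b,s$, the density of $b+\sqrt{1+s}\,X$ is
$$\rho(t;b,s)=\frac{c_D}{\sqrt{1+s}}\Big(1-\frac{(t-b)^2}{D(1+s)}\Big)^{(D-3)/2},$$
where $c_D$ is a normalizing constant. For complex $|b|,|s|\le\Lambda^{-3}$, we have $(t-b)^2/(1+s)=t^2+O(1/\Lambda)$. So $\rho$ is holomorphic on this polydisc and bounded there by $2\rho(t;0,0)$.

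Let $\rho_{aa'}(t)$ be its Taylor coefficients in $(b,s)$. For large $n$ we have $2\eta\Lambda^4\le\sqrt\eta\le1/2$. Cauchy's estimate along the complex line through $(b_m,s_m)$ gives
$$\Big|\rho(t;b_m,s_m)-\sum_{a+a'<J_0}\rho_{aa'}(t)\,b_m^as_m^{a'}\Big|\le4\eta^{J_0/2}\rho(t;0,0)=4d^{-3\kappa}\rho(t;0,0).$$
By (F1), the region $|t|>\Lambda$ has probability at most $2e^{-\Lambda^2/8}$. Hence, for every measurable $\tau$ with $|\tau|\le1$,
$$\Big|\mathbb E_\omega\tau(w_m^\top x_i(\zeta))-\sum_{a+a'<J_0}b_m^as_m^{a'}\int_{-\Lambda}^\Lambda\tau(r_it)\rho_{aa'}(t)\,dt\Big|\le d^{-\kappa-1}.$$

**Step 3. Summing over the neurons.** For $\mu=(j,a,a')$, put
$$G_{i\mu}=\int_{-\Lambda}^\Lambda\tau_j(r_it)\rho_{aa'}(t)\,dt,\qquad P_\mu=\sum_mv_{jm}b_m^as_m^{a'} .$$
There are at most $\kappa J_0^2=J$ indices, and $\deg P_\mu\le2J_0$. The total error is at most $d^{-\kappa-1}\sum_{j,m}|v_{jm}|\le1/d$. ∎

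### B.2 Proof of Proposition 3.2

**Step 1. The output weights.** Let $H_j(t)$ be $\mathrm{He}_{2j}$ evaluated at the projection of $t$ onto $[-\Lambda,\Lambda]$. Its supremum and Lipschitz constant are $n^{o(1)}$ for $j\le\kappa$. Let $\chi$ equal 1 on $[0,2\sqrt d]$, vanish beyond $3\sqrt d$, and be linear in between. Define
$$v(w)=\chi(\|w\|)\sum_{j=0}^\kappa\eta^{-2j}H_j(w^0)\,a_j^\top w' .$$
Then $v(0)=0$. Since $\eta^{-2j}\le n^2$ and $\|a_j\|\le n^2$, we have $\|v\|_{\rm Lip}\le n^{4+o(1)}\sqrt d\le n^{30}$.

Write $x_i(\zeta)=r_i\theta$ with $\theta=(\eta,\theta_\perp)$, and let $w_\perp=(w',w'')$. By equivariance under orthogonal maps of the last $d-1$ coordinates,
$$\eta^{-2j}\,\mathbb E\big[\sigma(r_iw^\top\theta)\chi(\|w\|)H_j(w^0)\,w_\perp\big]=\Theta_{ij}(\sigma)\,\theta_\perp$$
for a linear functional $\Theta_{ij}$ that does not depend on $\zeta$ or $\omega$. Therefore
$$f_{\sigma,v}(x_i(\zeta))=\sum_j\Theta_{ij}(\sigma)\,a_j^\top\zeta .\tag{2}$$

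If $\chi H_j$ is replaced by $\mathrm{He}_{2j}$, then by (F2) the functional becomes $\int\sigma\psi_{ij}$, where
$$\psi_{ij}(t)=\frac{1}{\sqrt{2\pi}\,r_i}\mathrm{He}_{2j+1}(t/r_i)\,e^{-t^2/(2r_i^2)} .$$
The functions $\chi H_j$ and $\mathrm{He}_{2j}$ have $L^4$ norm $n^{o(1)}$, and they differ with probability at most $4e^{-\Lambda^2/2}$. Since $\|\theta_\perp\|\ge1/2$, Hölder's inequality gives
$$\Big|\Theta_{ij}(\sigma)-\int\sigma\psi_{ij}\Big|\le2n^2\|\sigma\|_\infty\|\chi H_j-\mathrm{He}_{2j}\|_2\le\|\sigma\|_\infty/n .\tag{3}$$

**Step 2. An invertible matrix.** For $l\in[N]$, let $t_l=\sqrt{l/N}$. Let $C$ be the $N\times N$ matrix $(\psi_{ij}(t_l))$. With $\alpha_i=e^{-1/(2Nr_i^2)}$, we have
$$\psi_{ij}(t_l)=t_l\,\alpha_i^l\,Q_{ij}(l),$$
where $Q_{ij}$ is a polynomial of degree $j$ with leading coefficient $(2\pi)^{-1/2}r_i^{-2j-2}N^{-j}$. By row operations, $\det C$ is the product of the $t_l$, these leading coefficients, and the determinant in (F3) with $p=\kappa+1$.

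The $\alpha_i$ lie in $[1/2,1]$ and are at least $\Delta/(8Nk)$ apart. Hence $|\det C|\ge\exp(-O(N^2\sqrt{\log n}))$. The functions $\psi_{ij}$ and their derivatives are bounded by $(2\kappa)^{O(\kappa)}$, so every cofactor is at most $e^{O(N^2)}$. By (1), $\|C^{-1}\|\le n^{o(1)}$.

**Step 3. The activation.** Let $h=n^{-1/4}$ and $B_l(t)=h^{-1}(1-|t-t_l|/h)_+$. Each $B_l$ has integral 1 and support in $[-2,2]$. By (3),
$$|\Theta_{ij}(B_l)-\psi_{ij}(t_l)|\le n^{-1/4+o(1)} .$$
So the matrix $(\Theta_{ij}(B_l))$ also has an inverse of norm $n^{o(1)}$. We can therefore solve $\Theta_{ij}(\sigma)=u_j(i)$ exactly, for all $i$ and $j$, by a combination $\sigma$ of the $B_l$ with coefficients at most $n^{1+o(1)}$. Its Lipschitz constant is at most $n^{1+o(1)}h^{-2}\le n^2$. By (2), the pair $(n^{-2}\sigma,n^{-30}v)$ defines the required $f\in\mathcal F$. ∎

## C DEFERRED PROOFS IN SECTION 4

### C.1 Proof of Proposition 4.1

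We identify an assignment with its set of true variables.

**Step 1. Creating a gap.** This step follows Marx (2013). Draw $n$ independent uniform maps $\varphi:[n]\to[k^2]$. Each is injective on a given set of size at most $k$ with probability at least $1/2$. So with probability at least $1-(n+1)^k2^{-n}=1-o(1)$, every such set has an injective $\varphi$.

For $S\subseteq[k^2]$ of size $\kappa$, let $\Psi_{\varphi,S}$ be $\Psi$ with every variable outside $\varphi^{-1}(S)$ replaced by the constant false. Put
$$\Phi=\bigwedge_\varphi\bigvee_S\Psi_{\varphi,S},$$
written with binary gates. It has at most $n^2k^{2\kappa}\le n^3$ leaves.

A set $Y$ of size at most $\kappa$ that satisfies $\Psi$ also satisfies $\Phi$, by taking $S\supseteq\varphi(Y)$. Conversely, suppose that $|Y|\le k$ and $Y$ satisfies $\Phi$. Choose $\varphi$ injective on $Y$. For some $S$, the set $Y\cap\varphi^{-1}(S)$ satisfies $\Psi$, and it has size at most $\kappa$. Thus, for a no-instance, no set of size at most $k$ satisfies $\Phi$.

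**Step 2. The equations.** Give each variable $\pi\in[n]$ an independent uniform code $c_\pi\in[n]^k$. Introduce an unknown $z_g$ for every node $g$ of $\Phi$, and a second unknown $z_g'$ for every leaf labeled by a variable. The $i$-th system consists of the following equations:

- $z_g=1$ at the root;
- $z_g=z_{g_1}+z_{g_2}$ at an OR gate with children $g_1,g_2$;
- $z_g=z_{g_1}$ and $z_g=z_{g_2}$ at an AND gate;
- $z_g=0$ at a false leaf;
- $z_g'=c_\pi(i)z_g$ at a leaf labeled $\pi$.

Pad to $U$ unknowns and $U$ equations. This defines $A_i$ and $\beta$. For a matrix $Z$, we write $z_g,z_g'\in\mathbb R^k$ for the corresponding rows.

For a yes-instance, take a set $Y$ of size at most $\kappa$ that satisfies $\Phi$. Select the root, both children of each selected AND gate, and one true child of each selected OR gate. Let $z_g$ be the all-ones vector at selected nodes and zero elsewhere, and let $z_g'(i)=c_\pi(i)z_g(i)$. All equations hold. Every nonzero row is the all-ones vector or a code $c_\pi$ with $\pi\in Y$. This proves part 1.

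**Step 3. A subspace recognizes few codes.** Say that a subspace $V\subseteq\mathbb R^k$ *recognizes* $\pi$ if there are $z,z'\in V$ and a set $I$ of $4J$ indices such that
$$z(i)\ne0\quad\text{and}\quad|z'(i)/z(i)-c_\pi(i)|<1/2\qquad\text{for all } i\in I .$$
We claim that, with probability $1-o(1)$, no subspace of dimension at most $J$ recognizes $k$ variables.

Fix $k$ variables and their sets $I$. There are at most $n^kk^{4Jk}$ choices. A spanning set of $V$ and the coefficients of the $k$ pairs $(z,z')$ involve $3Jk$ real parameters. For each of the $k$ variables, consider the polynomials
$$z(i)\big(z'(i)-(a+\tfrac12)z(i)\big),\qquad i\in I,\ a\in[n].$$
There are $4Jkn$ of them in total, each of degree four in the parameters. If the variables are recognized, these polynomials are all nonzero, and their signs determine the $4Jk$ code entries involved. By Lemma A.1, at most $(60n)^{3Jk}$ of the $n^{4Jk}$ equally likely values of those entries can arise in this way. The failure probability is therefore at most
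$$n^kk^{4Jk}(60n)^{3Jk}n^{-4Jk}=\big(n\,(60^3k^4/n)^J\big)^k=o(1).$$

**Step 4. Decoding a low-rank solution.** Assume the events of Steps 1 and 3. Suppose that $Z$ has rank at most $J$ and satisfies all equations to within $n^{-5}$. Let $V$ be its row space.

Call a variable leaf $g$ *wide* if $|z_g(i)|\ge n^{-4}$ for at least $4J$ indices $i$, and *narrow* otherwise. At any such index, $|z_g'(i)/z_g(i)-c_\pi(i)|\le1/n$. So $V$ recognizes the label of every wide leaf, and the set $Y$ of these labels has size less than $k$.

Among the rows $z_g$ of narrow leaves, choose a basis of their span with maximal volume. By Cramer's rule, every narrow row is a combination of this basis with coefficients in $[-1,1]$. The basis has at most $J$ vectors, which together have fewer than $4J^2=k$ entries of magnitude at least $n^{-4}$. Hence there is an index $i$ such that
$$|z_g(i)|<Jn^{-4}\le\frac1{4n^3}\qquad\text{for every narrow leaf } g.\tag{4}$$

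Fix this $i$. Let $s(g)\le2n^3$ be the number of nodes in the subtree of $g$, and call $g$ *active* if $|z_g(i)|\ge s(g)/(4n^3)$. The root is active. At a gate we have $s(g)=s(g_1)+s(g_2)+1$, and the error $n^{-5}$ is less than $1/(4n^3)$. So an active OR gate has an active child, and both children of an active AND gate are active.

False leaves are not active, and by (4) neither are narrow leaves. Every active leaf therefore has its label in $Y$, so $Y$ satisfies $\Phi$. By Step 1, this is impossible for a no-instance. ∎

### C.2 Proof of Theorem 4.2

Let $\lambda_{i\nu}$ be the $\nu$-th row of $A_i$ divided by $2n$, so that $\|\lambda_{i\nu}\|_1\le1$. Put $\delta=\eta/(2J_0)$. To sample from $\mathtt P$, choose $i\in[k]$, $\nu\in[U]$ and $t\in\{0,\delta,\dots,2J_0\delta\}$ uniformly, and output
$$x=x_i(t\lambda_{i\nu}),\qquad y=\frac{t\beta_\nu}{2n^{33}} .$$
Part 1 follows from Propositions 3.2 and 4.1.

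For part 2, assume the events of Propositions 3.1 and 4.1, and suppose that some model has error at most $3/d$. There are at most $n^5$ triples $(i,\nu,t)$, so $|\mathbb E_\omega\hat f(x)-y|\le3n^{-45}$ for each of them. By Proposition 3.1, the polynomial
$$R_{i\nu}(t)=\sum_\mu G_{i\mu}P_\mu(t\lambda_{i\nu})-\frac{t\beta_\nu}{2n^{33}}$$
is at most $4n^{-45}$ in absolute value at the $2J_0+1$ nodes. Its degree is at most $2J_0$. With $\partial_\delta R(t)=R(t+\delta)-R(t)$, Newton's formula and (1) give
$$|R_{i\nu}'(0)|=\frac1\delta\Big|\sum_{l=1}^{2J_0}\frac{(-1)^{l-1}}{l}\,\partial_\delta^lR_{i\nu}(0)\Big|\le\frac{2^{2J_0+3}}{\delta}\,n^{-45}\le n^{-43}.$$

Define $Z_i=n^{32}\sum_\mu G_{i\mu}\nabla P_\mu(0)$. The matrix $Z$ has rank at most $J$, and
$$|(A_iZ_i-\beta)_\nu|=2n^{33}|R_{i\nu}'(0)|\le n^{-5}.$$
This contradicts Proposition 4.1. ∎

### C.3 Proof of Corollary 4.3

Suppose first that $\Gamma\le\kappa\le(\log n)^{1/50}$, and let $T=d^\Gamma$. Draw the features and run the learner on $\mathtt P$ for $T$ steps. Clip its activations to $[-1,1]$, and reject unless the output has size at most $T$ and at most $\Gamma$ activations.

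Next, estimate the error of the output to within $1/(2d)$ from $O(T^2d^2)$ fresh examples, and accept if the estimate is at most $2/d$. On the event in Appendix B.1, each $w_m^\top x$ has a bounded density. So $O(T)$ digits of working precision determine the digits read by the activations, except with negligible probability. By Theorem 4.2, this procedure decides $(\Psi,\kappa)$ with bounded error in time $n^{O(\Gamma)}$.

For part 1, two ranges of $\kappa$ remain. If $\kappa<\Gamma$, exhaustive search takes polynomial time. If $\kappa>(\log n)^{1/50}$, then $n<e^{\kappa^{50}}$, and exhaustive search takes time bounded by a function of $\kappa$.

For part 2, push all negations to the leaves. Split the $m$ variables into $\kappa=\lfloor m^{1/52}\rfloor$ nearly equal blocks, and introduce a new variable for each assignment of each block. Replace each literal by the OR of the assignments of its block that satisfy it. Finally, require for each block that at least one of its assignments be chosen.

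The resulting monotone formula is a yes-instance exactly when the original formula is satisfiable. Its size satisfies $\log n=\Theta(m^{51/52})$, so $\Gamma\le\kappa\le(\log n)^{1/50}$ for large $m$. The running time is $\exp(O((\log n)^{61/60}))\le2^{O(m^{0.998})}$. ∎

## D DEFERRED PROOFS IN SECTION 5

### D.1 Reduction to Infinite Width

Fix activations $\tau_1,\dots,\tau_q$ bounded by 1. Suppose that every $f\in\mathcal F$ is within $\epsilon/4$ on $\mathcal X$ of a function $\sum_jf_{\tau_j,u_j}$ with $\sum_j\|u_j\|_2\le B$.

The weights $v_{jm}=u_j(w_m)/M$ have expected $\ell_1$ norm at most $B$. At each $x$, their expected sampling error is at most $B/\sqrt M$. Take $M=\lceil(80B/\epsilon)^2\rceil$. By Markov's inequality, with probability at least $0.9$ the $\ell_1$ ball of radius $20B$ contains a model with $\mathbb E_x|\hat f-f|\le\epsilon/2$.

The risk is convex in the weights, with stochastic subgradients of norm at most $\sqrt{qM}$. Projected stochastic gradient descent minimizes it over the ball to within $\epsilon/2$, with probability at least $0.9$, in time $\mathrm{poly}(dqB/\epsilon)$.

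It therefore suffices to construct the activations and bound $B$. After rescaling, we may allow error $O(\epsilon)$ and activations bounded by $O(1)$.

### D.2 Proof of Theorem 5.1(a)

Let $K=\lceil d/\epsilon^2\rceil$. Take $\tau(t)=e^{-(t-c)^2/(2h^2)}$ with $h^2=c^2/(1+h^2)=1/K$. The squares of its orthonormal Hermite coefficients $\hat\tau_j$ are the Taylor coefficients of its kernel on the sphere. Theorem 3.2 of Ma et al. (2024), written with Hermite polynomials, gives
$$\hat\tau_j^2=\frac{e^{-1/K}h^2}{(1+h^2)^{j+1}}\cdot\frac{\mathrm{He}_j(K^{-1/2})^2}{j!}.$$

For $j\le K$, the terms of $\mathrm{He}_j(K^{-1/2})$, in order of increasing degree, alternate in sign and shrink by a factor of at least two. The first has magnitude $(j-1)!!$ for even $j$ and $j!!\,K^{-1/2}$ for odd $j$. So the last fraction is at least $1/(4K+4)$, and $|\hat\tau_j|=\Omega(1/K)$.

Let $v_j$ be the degree-$j$ Hermite component of $v$, and put $u=\sum_{j\le K}(\hat\sigma_j/\hat\tau_j)v_j$. Then $\|u\|_2=O(K\sqrt d)$. Since $\sum_jj\hat\sigma_j^2\le1$, on the unit sphere we have $|f_{\sigma,v}-f_{\tau,u}|\le\|v\|_2/\sqrt K\le2\epsilon$. ∎

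### D.3 Approximation by Gaussian Bumps

Let $\operatorname{cas}t=\cos t+\sin t$ and $\phi_\xi(w)=\operatorname{cas}(w^\top\xi)$. Then
$$\langle\phi_\xi,\phi_{\xi'}\rangle=e^{-\|\xi-\xi'\|^2/2}.\tag{5}$$
Write $g_{\lambda,a}(x)=e^{-\lambda^2\|x-a\|^2/2}$.

**Lemma D.1.** *There are $\lambda_0=\Theta(\ell^{-1/2})$, with $\lambda_0\le1/2$, and $Q=(d/\epsilon)^{O(1)}$ such that the following holds. On $\|x\|\le2$, every $f\in\mathcal F$ is within $O(\epsilon)$ of a finite combination of bumps $g_{\lambda,a}$ with $\lambda_0\le\lambda\le Q$, whose coefficients have $\ell_1$ norm at most $Q$.*

*Proof.* Let $\Pi$ be a large constant times $\sqrt\ell$, and let $\lambda_0=\pi/\Pi$. The function $\tilde\sigma(t)=\sum_{j\in\mathbb Z}(-1)^j\sigma(t-j\Pi)$ is 1-Lipschitz and $2\Pi$-periodic, with mean zero. It equals $\sigma$ on $|t|\le\Pi-2$. By (F1) and Cauchy–Schwarz, replacing $\sigma$ by $\tilde\sigma$ changes $f$ by at most $\epsilon$.

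Expand $\tilde\sigma(t)=\sum_{j\ne0}b_j\operatorname{cas}(j\lambda_0t)$. Parseval's identity gives $\sum_j(j\lambda_0b_j)^2\le1$. Hence
$$\sum_j|b_j|\le2/\lambda_0,\qquad \sum_{|j|>K}|b_j|\le\lambda_0^{-1}\sqrt{2/K}.$$
Truncating at some $K=(d/\epsilon)^{O(1)}$ thus changes $f$ by at most $\epsilon$.

Now apply matching pursuit (Mallat and Zhang, 1993) to $v$. While the residual has an inner product $\alpha$ with some $\phi_\xi$ such that $|\alpha|>\epsilon\lambda_0$, subtract $\alpha\phi_\xi$. Each step lowers the squared norm by $\alpha^2$. So the process stops, and $\sum|\alpha|\le4d/(\epsilon\lambda_0)$. The final residual contributes at most $\epsilon\lambda_0\sum_j|b_j|\le2\epsilon$ to $f$. By (5), each remaining term $b_j\alpha\langle\phi_{j\lambda_0x},\phi_\xi\rangle$ is a multiple of a bump with $\lambda=|j|\lambda_0$. ∎

By linearity, it remains to approximate each bump to within $O(\delta)$, where now $\delta=\epsilon/Q$.

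### D.4 Proof of Theorem 5.1(b)

Cover $[\lambda_0^2,Q^2]$ by $O(\ell)$ intervals $[\mu,2\mu]$. On each, apply (F4) with degree $O(\ell)$ to the function $s\mapsto e^{-s\|x-a\|^2/2}$. This approximates $g_{\lambda,a}$ to within $\delta$ by a combination of the bumps $g_{\sqrt s,a}$, where $s$ ranges over the interpolation nodes. The coefficients do not depend on $x$, and they have $\ell_1$ norm $O(\ell)$.

There are $O(\ell^2)$ nodes in total, and they depend only on $d$ and $\epsilon$. By (5), $g_{\sqrt s,a}=f_{\tau,u}$ for $\tau(t)=\operatorname{cas}(\sqrt s\,t)$ and the unit vector $u=\phi_{\sqrt s\,a}$. Hence $q=O(\ell^2)$ and $B=(d/\epsilon)^{O(1)}$. ∎

### D.5 Proof of Theorem 5.1(c)

Set $H=\lceil\log_{10}Q\rceil+1$, $A=\delta/H$ and $\delta'=A\delta$. Write $\hat u(\xi)=\langle u,\phi_\xi\rangle$.

**Step 1. Narrowing a bump.** We claim that for every $s\ge1$ and $\xi_0\in\mathbb R^d$ there is $u$ such that
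$$\sup_\xi\big|\hat u(\xi)-e^{-s\|\xi-\xi_0\|^2/2}\big|\le\delta',\qquad\|u\|_2\le d^{O(s\ell)}.\tag{6}$$

By (5), every function in the reproducing kernel Hilbert space of the Gaussian kernel equals $\hat u$ for some $u$ of the same norm. Let $t=\|\xi-\xi_0\|^2$. The functions $(\xi-\xi_0)^\alpha e^{-t/2}/\sqrt{\alpha!}$ form a feature map for this kernel, so each has norm at most 1.

Since $t^i$ is a sum of $d^i$ monomials of degree $2i$, the norm of $t^ie^{-t/2}$ is at most $d^i\sqrt{(2i)!}\le(2d)^ii!$. The norm of $L_j(t)e^{-t/2}$ is therefore at most $(1+2d)^j$. By (F5) with $\rho=(s-1)/(s+1)$,
$$e^{-st/2}=(1-\rho)\sum_j\rho^jL_j(t)e^{-t/2}.$$
Keeping the first $K$ terms gives uniform error at most $\rho^K$. Taking $K=O(s\ell)$ proves (6).

**Step 2. The activation.** Let $\lambda_1=5\sqrt{\log(1/\delta')}$ and $\lambda_j=10^{j-1}\lambda_1$, so that $\lambda_1\ge10\lambda_0$. Define
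$$\tau(t)=\operatorname{cas}(\lambda_0t)+A\sum_{j=1}^H\operatorname{cas}(\lambda_jt).$$
Then $|\tau|\le3$, and
$$f_{\tau,u}(x)=\hat u(\lambda_0x)+A\sum_{j=1}^H\hat u(\lambda_jx).\tag{7}$$

**Step 3. Bumps with $\lambda_0\le\lambda<\lambda_1$.** Apply (6) with $\xi_0=\lambda_0a$ and $s=(\lambda/\lambda_0)^2=O(\ell^2)$. The first term of (7) is within $\delta'$ of $g_{\lambda,a}$. Since $|\hat u|\le2$, the other terms total at most $2AH=2\delta$. Here $\|u\|_2\le d^{O(\ell^3)}$.

**Step 4. Bumps with $\lambda_j\le\lambda<10\lambda_j$ for some $j\in[H]$.** Let $1\le\|x\|\le2$. If $\|a\|\notin[1/2,3]$, then $g_{\lambda,a}(x)\le e^{-\lambda_1^2/8}\le\delta'$, and we take $u=0$.

Otherwise, apply (6) with $\xi_0=\lambda_ja$ and $s=(\lambda/\lambda_j)^2<100$. For every $j'\ne j$ in $\{0,\dots,H\}$, the frequencies $\lambda_{j'}$ and $\lambda_j$ differ by a factor of at least ten. So $\|\lambda_{j'}x-\lambda_ja\|\ge0.3\lambda_j$, and hence $|\hat u(\lambda_{j'}x)|\le2\delta'$. By (7),
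$$|f_{\tau,u/A}(x)-g_{\lambda,a}(x)|\le\delta'+2\delta'(H+1/A)\le5\delta,\qquad\|u/A\|_2\le d^{O(\ell)}.$$

Steps 3 and 4 cover all $\lambda\in[\lambda_0,Q]$. Summing over the bumps of Lemma D.1 gives error $O(\epsilon)$ with $B=d^{O(\ell^3)}$. ∎
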